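# Collaborative Filtering with Graph Information: Instance-Optimal Rates via a Multiscale Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs on the users and items should make a ratings matrix easier to complete. Yet the guarantee of Rao, Yu, Ravikumar and Dhillon for an $m\times n$ matrix of rank $k$, observed at $N$ noisy entries, has order $k(m+n)\log(m+n)/N$, just as it would without graphs. We replace $k(m+n)\log(m+n)$ by the *total bandwidth* of the matrix, which charges each latent factor only for the Laplacian eigenvectors that it uses. The bound is an oracle inequality for a polynomial time estimator. It holds for all graphs and sample sizes, with no logarithmic factor and no incoherence assumption. We also prove a lower bound for each individual matrix, against procedures that are told the matrix up to graph smoothing. The two bounds agree up to a constant when the noise is at least comparable to the entries and the risk is below an explicit threshold. In this regime, one estimator is minimax optimal over every class that is closed under graph smoothing. We compute the resulting rate for rank constrained balls of the generalized weighted nuclear norm, for arbitrary Laplacian spectra.

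## 1 Introduction

In collaborative filtering, one sees $N$ noisy entries of a matrix $Z^\star\in\mathbb R^{m\times n}$ of small rank $k$, and wants to predict the rest. The rows and columns are often the vertices of two known graphs. Let $L_w,L_h$ be the graph Laplacians, shifted to be positive definite. A standard approach fits $Z=WH^T$ by least squares, with the penalty

$$\|Z\|_{\mathscr A}=\min_{WH^T=Z}\tfrac12\left\{\operatorname{tr}(W^TL_wW)+\operatorname{tr}(H^TL_hH)\right\}=\|L_w^{1/2}ZL_h^{1/2}\|_*. \tag{1}$$

Rao et al. [18] call this the generalized weighted nuclear norm. For $\|Z^\star\|_F=1$ and noise level $\sigma$, their main theorem asserts a squared Frobenius error of order

$$\alpha_g^2\max\{1,\sigma^2\}\,\frac{k(m+n)\log(m+n)}{N}, \tag{2}$$

where $\alpha_g$ measures the spikiness of $L_w^{1/2}Z^\star L_h^{1/2}$ in the Laplacian eigenbases.

The graphs enter (2) only through $\alpha_g\ge1$. However informative they are, the bound needs more than $k$ observations per user. Our aim is to find the quantity that does govern the error. Our contributions are the following:

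- We introduce a multiscale nuclear norm and prove that the resulting estimator has error $O(\max\{\alpha^2,\sigma^2\}\operatorname{bw}(Z^\star)/N)$ for nonzero $Z^\star$. Here $\alpha$ bounds the rescaled entries, and $\operatorname{bw}(Z^\star)\le k(m+n)$ is the total bandwidth. The estimator also competes with every approximation of $Z^\star$ (Theorem 2).
- We prove a lower bound for each individual matrix (Theorem 3). It gives simultaneous minimax optimality over all classes closed under graph smoothing, in the regime described after Corollary 2.
- We compute the rate for rank constrained balls of (1), and of its Schatten analogues, from the two spectra (Theorem 4).
- We show that (2) fails as printed, so that both its hypothesis and its penalty have to be changed (Proposition 1).

**Related Work and Key Differences**

Without graphs, bounds of order $k(m+n)\log(m+n)/N$ were proved in [10, 11, 15]. Liu and Weng [14] removed the logarithm when $N$ exceeds $\min\{m,n\}$ by a polylogarithmic factor. Wang et al. [21] analyze a nonconvex graph method under a graph incoherence condition. For known feature subspaces, Yang and Ma [22] replace $m+n$ by the feature dimension. They assume incoherence and lose factors in the rank, the condition number and $\log(m+n)$. Their error vanishes with $\sigma$, which ours does not.

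The closest earlier work is by Koltchinskii and Rangel [13], who study low rank kernels in a graph Sobolev ball. Their rate balances the bias of keeping $p$ eigenvectors against a variance of order $\min\{k,p\}p/N$. They attain it up to logarithms by an intractable estimator, and by a convex one under a coherence condition. They also prove lower bounds which, like ours, involve the size of the eigenvectors' entries. In a covariance model, [12] combines a nuclear norm with a data driven cutoff. These guarantees use a *single* cutoff for all factors, which can lose a polynomial factor (Section 4.3).

Several of our tools have earlier sources. Blockwise shrinkage is classical in nonparametric regression [4], and Ong and Lustig [17] sum blockwise nuclear norms over spatial scales. Our lower bound follows the hyperrectangle method of [6], with Assouad's argument [20]. Our upper bound controls an empirical process by PAC-Bayesian Gaussian perturbation, as in [2, 5, 16]. The perturbation is a Gaussian version of Maurey's sampling argument [7], and the final decomposability step is standard [15].

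We use these tools to answer a question that is not tied to one smoothness class: *for a given matrix and given graphs, what is the smallest attainable error, and does one efficient method attain it for all matrices at once?*

## 2 Graph-Structured Matrices and Total Bandwidth

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\operatorname{sv}_l$ for the $l$-th largest singular value. The constants $c,C,C_1$ are positive and universal.

Let $L_w$ have eigenvalues $0<s^w_1\le\dots\le s^w_m$ and orthonormal eigenvectors $U_w=[u_1,\dots,u_m]$. Define $s^h_j$ and $U_h=[v_1,\dots,v_n]$ likewise. For repeated eigenvalues, any fixed choice of eigenvectors will do. The graph Fourier transform of $Z$ is $\tilde Z=U_w^TZU_h$.

The *bandwidth* $\operatorname{bw}(w)$ of $w\in\mathbb R^m$ is the least $p\ge0$ with $w\in\operatorname{span}(u_1,\dots,u_p)$. For $h\in\mathbb R^n$ we use the $v_j$ instead. The *total bandwidth* of a matrix is

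$$\operatorname{bw}(Z):=\min\Big\{\sum_l\operatorname{bw}(w_l)+\sum_l\operatorname{bw}(h_l)\ :\ Z=W\Sigma H^T\Big\}, \tag{3}$$

where $w_l,h_l$ are the columns of $W,H$, and the inner dimensions are free. Clearly $\operatorname{bw}(Z)\le\operatorname{rank}(Z)(m+n)$. To allow for approximation, set

$$\mathcal E_\epsilon(Z):=\inf_X\left\{\|Z-X\|_F^2+\epsilon^2\operatorname{bw}(X)\right\}. \tag{4}$$

A *smoother* is a matrix $T$ with $\|T\|\le1$ that never increases the bandwidth of a vector. Equivalently, it is a contraction that is upper triangular in the eigenbasis. The smoothed versions of $Z$ form the set

$$\mathcal S(Z):=\{T_wZT_h^T:\ T_w,T_h\text{ are smoothers for the two graphs}\}.$$

By (3) and (4), $\mathcal E_\epsilon(X)\le\mathcal E_\epsilon(Z)$ for every $X\in\mathcal S(Z)$. We call a class $\mathcal Z$ *smoothing-closed* if $\mathcal S(Z)\subseteq\mathcal Z$ for every $Z\in\mathcal Z$. Each $\mathcal S(Z)$ has this property, and so do the usual models of graph information.

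**Spectral regularizers:** Let $\varphi,\varphi'\ge0$ be nondecreasing functions, as in [19]. Then $\varphi(L_w)$ is a nonnegative combination of the projectors $P_i$ onto $\operatorname{span}(u_{i+1},\dots,u_m)$, for $0\le i<m$. A smoother satisfies $P_iT_w=P_iT_wP_i$, and hence $T_w^T\varphi(L_w)T_w\preceq\varphi(L_w)$. Smoothing therefore increases no singular value of $\varphi(L_w)^{1/2}Z\varphi'(L_h)^{1/2}$. So any bound on the rank, or on a Schatten norm or quasi-norm, of this matrix defines a smoothing-closed class. This covers (1), the kernel trace norms of [1], and graph Sobolev balls.

**Combinations of regularizers:** Intersections, unions and Minkowski sums of smoothing-closed classes are smoothing-closed. This covers simultaneous nuclear norm and Dirichlet energy constraints [9], and sums of a smooth matrix and an unstructured low rank matrix.

## 3 Convex Connection via a Multiscale Nuclear Norm

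The total bandwidth is combinatorial. We now relate it to a sum of ranks, which has a natural convex surrogate.

### 3.1 A blockwise atomic norm

Let $I_0=\{1\}$ and $I_s=\{2^{s-1}+1,\dots,2^s\}$ for $s\ge1$. We partition the frequency pairs $[m]\times[n]$ into the corner block $I_0\times I_0$, the *row blocks* $I_s\times[2^s]$, and the *column blocks* $[2^{s-1}]\times I_s$. Each block is intersected with $[m]\times[n]$, and empty blocks are dropped.

A block $b$ of scale $s$ has at most $d_b:=2^s$ rows and columns. Let $Z_b$ be the corresponding submatrix of $\tilde Z$. The *multiscale nuclear norm* is

$$\|Z\|_{\mathscr M}:=\sum_b\sqrt{d_b}\,\|Z_b\|_*. \tag{5}$$

Its atoms are the rank one matrices of Frobenius norm $d_b^{-1/2}$ whose transform is supported on one block $b$. We also let $\operatorname{top}(Z)$ be the largest $d_b$ with $Z_b\neq0$, and set $\operatorname{top}(0)=1$.

### 3.2 Equivalence to Total Bandwidth

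**Theorem 1.** *For every $Z$,*
$$\tfrac12\operatorname{bw}(Z)\le\sum_bd_b\operatorname{rank}(Z_b)\le4\operatorname{bw}(Z).$$

The proof is in Appendix A. By the Eckart–Young theorem, the minimum over $X$ of $\|Z-X\|_F^2+\epsilon^2\sum_bd_b\operatorname{rank}(X_b)$ is

$$\mathcal F_\epsilon(Z):=\sum_b\sum_l\min\{\operatorname{sv}_l(Z_b)^2,\ \epsilon^2d_b\}.$$

This gives a closed form for (4), up to constants.

**Corollary 1.** $\ \frac14\mathcal F_\epsilon(Z)\le\mathcal E_\epsilon(Z)\le2\mathcal F_\epsilon(Z)$.

## 4 Statistical Optimality in the Presence of Noisy Measurements

We use the measurement model of [18]:

$$y_t=Z^\star_{i(t)j(t)}+\frac{\sigma}{\sqrt{mn}}\,\eta_t,\qquad t=1,\dots,N. \tag{6}$$

The triples $(i(t),j(t),\eta_t)$ are i.i.d., and $(i(t),j(t))$ is uniform on $[m]\times[n]$. We assume $\mathbb E[e^{a\eta_t}\mid i(t),j(t)]\le e^{a^2/2}$ for all real $a$, which includes standard Gaussian noise. For a given $\alpha>0$, the target lies in

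$$\mathcal C:=\{Z:\sqrt{mn}\,\|Z\|_\infty\le\alpha\}.$$

Write $Z[t]:=\sqrt{mn}\,Z_{i(t)j(t)}$ and $\|Z\|_N^2:=\frac1N\sum_tZ[t]^2$, so that $\mathbb E\|Z\|_N^2=\|Z\|_F^2$. Our estimator is

$$\hat Z\in\arg\min_Z\ \frac{mn}N\sum_{t=1}^N\big(y_t-Z_{i(t)j(t)}\big)^2+\operatorname{dist}^2(Z,\mathcal C)+\lambda\|Z\|_{\mathscr M}+\lambda^2\operatorname{top}(Z), \tag{7}$$

where $\operatorname{dist}$ is the Frobenius distance. We penalize the distance to $\mathcal C$, instead of requiring $Z\in\mathcal C$, because a good low bandwidth approximation of $Z^\star$ may have large entries.

To solve (7), minimize the first three terms over the subspace $\{\operatorname{top}(Z)\le2^S\}$, add $\lambda^22^S$, and keep the best $S$. This takes $\lceil\log_2\max\{m,n\}\rceil+1$ convex programs, each a semidefinite program of polynomial size. Our guarantees hold for any $\hat Z$ whose objective value is within $\lambda^2$ of the minimum. The estimator needs neither the rank nor a smoothness parameter.

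Our main result is the following.

**Theorem 2.** *Let the graphs and $N\ge1$ be arbitrary, let $Z^\star\in\mathcal C$, and let $\lambda\ge C_1\max\{\alpha,\sigma\}/\sqrt N$. For every $x>0$, with probability at least $1-2e^{-x}$, all matrices $Z$ satisfy*

$$\|\hat Z-Z^\star\|_F^2\le C\Big\{\|Z-Z^\star\|_F^2+\|Z-Z^\star\|_N^2+\lambda^2\big(\operatorname{bw}(Z)+1+x\big)\Big\}. \tag{8}$$

*Moreover,*

$$\mathbb E\|\hat Z-Z^\star\|_F^2\le C\big\{\mathcal E_\lambda(Z^\star)+\lambda^2\big\}. \tag{9}$$

*In particular, for $\lambda=C_1\max\{\alpha,\sigma\}/\sqrt N$, with probability at least $1-2e^{-x}$,*

$$\|\hat Z-Z^\star\|_F^2\le C\max\{\alpha^2,\sigma^2\}\,\frac{\operatorname{bw}(Z^\star)+1+x}{N}. \tag{10}$$

The full proof is in Appendix B.

**Proof Sketch:** We never bound the spectral norm of the noise, which is where logarithms and coherence usually enter.

- An error matrix $\Delta$ is written as the mean of a random sum of Gaussian rank one matrices. Block $b$ receives about $1+\sqrt{N/d_b}\,\|\Delta_b\|_*$ terms.
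- One change of measure bounds a truncated loss of this random sum. A second one, with the same prior and posterior, bounds its truncated variances at the observed entries. Together they give restricted strong convexity for a truncated Frobenius norm (Appendix B.2).
- The term $\operatorname{dist}^2(Z,\mathcal C)$ restores the truncated part. Blockwise decomposability and Theorem 1 finish the proof (Appendix B.3).

### 4.1 A Lower Bound for Every Matrix

Let $\mu:=mn\,\|U_w\|_\infty^2\|U_h\|_\infty^2$. With the real Fourier bases, $\mu\le4$ for cycles, tori and hypercubes. This quantity appears only in the lower bound.

**Theorem 3.** *Let the $\eta_t$ be standard Gaussian and independent of the indices, and let $\epsilon=\sigma/\sqrt N>0$. For all graphs and every matrix $Z$,*

$$\inf_{\check Z}\ \sup_{Z^\star\in\mathcal S(Z)\cap\mathcal C}\mathbb E\|\check Z-Z^\star\|_F^2\ \ge\ c\min\Big\{\mathcal E_\epsilon(Z),\ \frac{\alpha^2}{\mu\log^2(4mn)}\Big\}.$$

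*The infimum is over all estimators, including those that know $Z$. If the supremum is taken over all of $\mathcal S(Z)$, the lower bound is $c\,\mathcal E_\epsilon(Z)$.*

The proof is in Appendix C. Since $\mathcal E_{a\epsilon}\le a^2\mathcal E_\epsilon$ for $a\ge1$, Theorems 2 and 3 give the following.

**Corollary 2.** *In the setting of Theorem 3, take $\lambda=C_1\max\{\alpha,\sigma\}/\sqrt N$. Let $\mathcal Z$ be any nonempty smoothing-closed class, and let $\mathcal E^*=\sup_{Z\in\mathcal Z}\mathcal E_\epsilon(Z)$. Then*

$$\inf_{\check Z}\sup_{Z^\star\in\mathcal Z\cap\mathcal C}\mathbb E\|\check Z-Z^\star\|_F^2\ge c\min\Big\{\mathcal E^*,\frac{\alpha^2}{\mu\log^2(4mn)}\Big\},$$

$$\sup_{Z^\star\in\mathcal Z\cap\mathcal C}\mathbb E\|\hat Z-Z^\star\|_F^2\le C\max\Big\{1,\frac{\alpha^2}{\sigma^2}\Big\}\big(\mathcal E^*+\epsilon^2\big).$$

*If $\mathcal Z\subseteq\mathcal C$, the lower bound is $c\,\mathcal E^*$, whatever the value of $\mu$.*

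We have $\mathcal E^*\ge\epsilon^2$ as soon as $\mathcal Z$ contains a matrix of Frobenius norm at least $\epsilon$. The two bounds then agree up to a constant if $\alpha=O(\sigma)$ and either $\mathcal E^*\le\alpha^2/(\mu\log^2(4mn))$ or $\mathcal Z\subseteq\mathcal C$. For $\mathcal Z=\mathcal S(Z)$ we have $\mathcal E^*=\mathcal E_\epsilon(Z)$. This is the sense in which (7) is instance-optimal.

### 4.2 The Rate for Generalized Weighted Nuclear Norm Balls

For $0<q\le2$ and $1\le k\le\min\{m,n\}$, consider the smoothing-closed class

$$\mathcal Z_q(k,R):=\Big\{Z:\ \operatorname{rank}(Z)\le k,\ \ \sum_l\operatorname{sv}_l\big(L_w^{1/2}ZL_h^{1/2}\big)^q\le R^q\Big\}.$$

For $q=1$ the second constraint reads $\|Z\|_{\mathscr A}\le R$. With $s_0^w:=0$, define

$$D_w:=\max\Big\{\sum_{l=1}^kp_l\ :\ p_l\in\{0,\dots,m\},\ \ \sum_{l=1}^k\big(p_l\,s^w_{p_l}\,s^h_l\big)^{q/2}\le(R/\epsilon)^q\Big\}. \tag{11}$$

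Define $D_h$ by exchanging the two graphs, and put $D=D_w+D_h\le k(m+n)$.

**Theorem 4.** *For all spectra and all $k,R,q,\epsilon$ as above,*
$$\frac{\epsilon^2D}{800}\le\sup_{Z\in\mathcal Z_q(k,R)}\mathcal E_\epsilon(Z)\le\epsilon^2(4D+2).$$

The proof is in Appendix D. In the matching regime of Corollary 2, and for $D\ge1$, the minimax risk is therefore of order $\sigma^2D/N$. The estimator (7) attains it without knowing $k$, $R$ or $q$.

**Polynomial spectra:** Suppose that $s^w_p\asymp s^h_p\asymp p^{2\beta}$. For example, a $g$-dimensional torus on $m$ vertices with $L=I+m^{2/g}\mathbf{Lap}$ has $\beta=1/g$. Put $\varrho=R/\epsilon$. Up to constants depending on $\beta$ and on those in the spectral assumption,

$$\frac{\sigma^2D}N\asymp R^{\frac2{2\beta+1}}\Big(\frac{\sigma^2}N\Big)^{\frac{2\beta}{2\beta+1}}\quad(q=1),\qquad\quad \frac{\sigma^2D}N\asymp R^{\frac2{2\beta+1}}\Big(\frac{\sigma^2\log(ek)}N\Big)^{\frac{2\beta}{2\beta+1}}\quad(q=2),$$

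in the ranges given below.

For $q=1$, the constraint in (11) is $\sum_lp_l^{\beta+1/2}l^\beta\lesssim\varrho$. It implies $\sum_lp_l\lesssim P:=\varrho^{2/(2\beta+1)}$. For $\beta\le1/2$ this is monotonicity of $\ell_p$ norms. For $\beta>1/2$ it is Hölder's inequality, since $\sum_ll^{-\beta/(\beta-1/2)}<\infty$. A single $p_1\asymp P$ attains this order when $1\ll P\le\min\{m,n\}$.

For $q=2$, Hölder's inequality gives $\sum_lp_l\lesssim P\log(ek)$, now with $P:=(\varrho^2/\log(ek))^{1/(2\beta+1)}$. The choice $p_l\asymp P/l$ attains this order when $k\ll P\le\min\{m,n\}$.

Neither rate involves $m$ or $n$, and the rank costs at most a logarithm.

### 4.3 Comparison to Earlier Guarantees

**Standard matrix completion:** If $\|Z^\star\|_F=1$, then $\alpha\ge1$, so $\max\{\alpha^2,\sigma^2\}\le\alpha^2\max\{1,\sigma^2\}$. Also $\operatorname{bw}(Z^\star)\le k(m+n)$. Thus (10) improves by at least a factor $\log(m+n)$ on the form of (2) with entrywise spikiness, even when the graphs are unrelated to $Z^\star$.

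**A common cutoff:** A guarantee with a single cutoff charges $r(p+p')$ for a rank $r$ approximation that uses $p$ row and $p'$ column eigenvectors. Take $m=n$, $r_0=\lfloor\sqrt m\rfloor<m$, and
$$Z^\star=\frac1{\sqrt2}\,u_mv_m^T+\frac1{\sqrt{2r_0}}\sum_{l\le r_0}u_lv_l^T.$$
Any approximation with squared error below $1/4$ has $p=p'=m$ and $r>r_0/2$. It is therefore charged at least $r_0m\approx m^{3/2}$. In contrast, $\operatorname{bw}(Z^\star)\le2m+r_0(r_0+1)\le4m$.

**The generalized weighted nuclear norm:** In [18], $\alpha_g=\sqrt{mn}\,\|M\|_\infty/\|M\|_F$, where $M$ is the Fourier transform of $L_w^{1/2}Z^\star L_h^{1/2}$. We have replaced $\alpha_g$ by an entrywise bound, and (1) by (5). The next result, proved in Appendix E, explains both changes.

**Proposition 1.** *There are two sequences of problems with $m=n\to\infty$, $k=1$, $\|Z^\star\|_F=1$, $s_1^w=s_1^h=1$ and $\alpha_g\le2$, along which (2) tends to zero, such that:*

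*(a) In the first, every estimator has squared error at least $1$ with probability at least $1/2-o(1)$, for one of two targets.*

*(b) In the second, $\sqrt{mn}\,\|Z^\star\|_\infty=1$. With probability $1-o(1)$, the estimator of [18] has squared error above $1/100$ for every value of its regularization parameter. The estimator (7) has risk $O(1/m)$.*

One gap in the proof of (2) is in Lemma 1 of [18]. It uses $\|L_w^{1/2}\|\le1$, whereas the normalization there only gives $\|L_w^{-1/2}\|\le1$.

## 5 Discussion

The error of matrix completion with graph information is governed by the total bandwidth, through the functional (4). One estimator attains this error for all graphs, and in the regime of Corollary 2 no estimator improves on it by more than a constant on any smoothing-closed class.

The bounds need not match in two cases: when $\sigma\ll\alpha$, and when the risk exceeds $\alpha^2/(\mu\log^2(4mn))$. The second case matters mainly for graphs with localized eigenvectors. Our constants are not optimized, and the estimator needs upper bounds on $\alpha$ and $\sigma$. It also uses the Laplacian eigenvectors, so we do not claim that it scales as well as the alternating least squares method of [18].

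## A Proof of Theorem 1

Each $Z_b$ is a sum of $\operatorname{rank}(Z_b)$ rank one terms. The two factors of such a term have bandwidth at most $d_b$. This gives the first inequality.

For the second, let $Z=W\Sigma H^T$ attain (3). The row block of scale $s$ has rank at most $\#\{l:\operatorname{bw}(w_l)>2^{s-1}\}$. The corner block has rank at most $\#\{l:\operatorname{bw}(w_l)\ge1\}$. A column $w_l$ of bandwidth $p\ge1$ thus contributes at most
$$1+\sum_{s\ge1:\ 2^{s-1}<p}2^s<4p$$
to $\sum_bd_b\operatorname{rank}(Z_b)$. The column blocks are counted in the same way, using the $h_l$. ∎

## B Proof of Theorem 2

Set $\tau=8\max\{\alpha,\sigma\}$ and $\xi_t=\sigma\eta_t$. Define

$$Q(\Delta):=\frac1{mn}\sum_{i,j}\min\{mn\,\Delta_{ij}^2,\ \tau^2\},\qquad\mathcal G(\Delta):=\frac12\|\Delta\|_N^2-\frac2N\sum_t\xi_t\Delta[t].$$

All the probability in the proof is contained in the following lemma.

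**Lemma 1.** *There is a function $\zeta\ge0$ of the sample, with $\mathbb P(\zeta>x)\le2e^{-x}$ for all $x>0$, such that all matrices $\Delta$ satisfy*

$$\frac{Q(\Delta)}{16}\le\mathcal G(\Delta)+\frac{3125\,\tau}{\sqrt N}\|\Delta\|_{\mathscr M}+\frac{\tau^2}N\big(12500\operatorname{top}(\Delta)+81\zeta\big).$$

We prove it in B.1 and B.2. Dividing $\Delta$ and $\sigma$ by $\tau$, we assume in those two subsections that $\tau=1$ and $\sigma\le1/8$.

### B.1 Bounding the Truncated Loss

Let $\mathbb E_t$ denote expectation conditional on $(i(t),j(t))$. The noise assumption gives $\mathbb E_te^{a\xi_t}\le e^{a^2/128}$ and $\mathbb E_t\xi_t^2\le1/64$. Averaging the first bound over a Gaussian $a$ gives $\mathbb E_te^{\theta\xi_t^2}\le(1-\theta/32)^{-1/2}$ for $0\le\theta<32$. Put
$$g_t(u)=\tfrac12u^2-2\xi_tu,\qquad\psi_t(u)=\min\{g_t(u),1\},\qquad\Lambda_t=1+2\xi_t^2.$$

**Lemma 2.** *Let $u\in\mathbb R$ and $v\ge0$.*

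*(i) $\mathbb E_te^{-\psi_t(u)}\le1-\frac18\min\{u^2,1\}$.*

*(ii) $\mathbb E_te^{\min\{v,\Lambda_t\}}\le1+3v$.*

*(iii) For fixed $\xi_t$, any random variable $X$ with mean $u$ and variance at most $2v$ satisfies $\mathbb E\,\psi_t(X)\le g_t(u)+\min\{v,\Lambda_t\}$.*

**Proof.** (i) First let $|u|\le1$. We have $e^{-\psi_t}\le e^{-g_t}+e^{-1}\mathbf 1\{g_t>1\}$ and
$$\mathbb E_te^{-g_t(u)}\le e^{-15u^2/32}\le1-u^2/3.$$
The event $g_t(u)>1$ forces $|\xi_tu|>1/4$, which has conditional probability at most $u^2/4$. Since $\frac13-\frac1{4e}>\frac18$, the claim follows.

Now let $|u|>1$. From $g_t(u)=u^2/4+(u/2-2\xi_t)^2-4\xi_t^2$ we get $\psi_t(u)\ge1/4-4\xi_t^2$. Hence $\mathbb E_te^{-\psi_t(u)}\le e^{-1/4}(7/8)^{-1/2}<7/8$.

(ii) The inequality $e^y\le1+ye^y$ gives $e^{\min\{v,\Lambda_t\}}\le1+ve^{\Lambda_t}$. Also $\mathbb E_te^{\Lambda_t}\le e\,(15/16)^{-1/2}<3$.

(iii) We have $\mathbb E\,\psi_t(X)\le\min\{\mathbb E\,g_t(X),1\}\le\min\{g_t(u)+v,1\}$. Since $g_t\ge-2\xi_t^2$, we also have $1\le g_t(u)+\Lambda_t$. ∎

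### B.2 Restricted Strong Convexity for the Multiscale Nuclear Norm

We use the Donsker–Varadhan inequality. For probability measures $\rho,\pi$ and a $\rho$-integrable function $f$,

$$\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^f. \tag{12}$$

**The prior.** A parameter consists of:

- a scale $S\in\{0,\dots,\lceil\log_2\max\{m,n\}\rceil\}$;
- an integer $r_b\ge1$ for each block with $d_b\le2^S$;
- pairs of vectors $(a_{bl},c_{bl})$ for $l\le r_b$, indexed by the rows and the columns of $b$ respectively.

Extend these vectors by zeros, and set
$$X_{bl}=U_wa_{bl}c_{bl}^TU_h^T,\qquad X=\sum_{b,l}X_{bl},\qquad V_t=\sum_{b,l}X_{bl}[t]^2,\qquad V=\sum_{b,l}\|X_{bl}\|_F^2.$$

The prior $\pi$ gives each scale $S$ mass at least $2^{-S-1}$. It then draws the $r_b$ independently with $\pi(r_b=r)=2^{-r}$. Finally, it draws the pairs independently from $\mathcal N(0,\kappa_bI)$, where $\kappa_b=(Nd_b)^{-1/2}$. Define

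$$\zeta_1=\log\mathbb E_\pi\exp\Big(\frac N8Q(X)-\sum_t\psi_t(X[t])\Big),\qquad\zeta_2=\log\mathbb E_\pi\exp\Big(\sum_t\min\{V_t,\Lambda_t\}-3NV\Big).$$

For a fixed parameter, averaging over the sampled entry gives $\mathbb E\min\{X[t]^2,1\}=Q(X)$ and $\mathbb EV_t=V$. So Lemma 2(i) and (ii), independence over $t$, and Fubini's theorem give $\mathbb Ee^{\zeta_1}\le1$ and $\mathbb Ee^{\zeta_2}\le1$. By Markov's inequality, $\zeta:=\max\{\zeta_1,\zeta_2,0\}$ has the required tail.

From now on the sample is fixed, and $\Delta$ is arbitrary.

**The posterior.** Factor $\Delta_b=F_bG_b^T$ with $\|F_b\|_F^2=\|G_b\|_F^2=\|\Delta_b\|_*$. Under $\rho$, take
$$2^S=\operatorname{top}(\Delta),\qquad r_b=\big\lfloor\sqrt{N/d_b}\,\|\Delta_b\|_*\big\rfloor+1,$$
and draw the pairs independently as
$$a_{bl}=r_b^{-1/2}F_bz+\sqrt{\kappa_b}\,z',\qquad c_{bl}=r_b^{-1/2}G_bz+\sqrt{\kappa_b}\,z''.$$
Here $z,z',z''$ are independent standard Gaussian vectors, drawn afresh for each pair. Then $\mathbb E_\rho X=\Delta$. There are at most two blocks per scale, so

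$$K:=\sum_{b:\,d_b\le2^S}r_bd_b\le\sqrt N\,\|\Delta\|_{\mathscr M}+4\operatorname{top}(\Delta). \tag{13}$$

For $B\succeq0$ we have $\mathrm{KL}\big(\mathcal N(0,\kappa I+B)\,\|\,\mathcal N(0,\kappa I)\big)\le\operatorname{tr}(B)/(2\kappa)$. The $r_b$ pairs of block $b$ therefore contribute at most $\|\Delta_b\|_*/\kappa_b\le r_bd_b$ to the divergence. Since $S+1\le2^S\le K$,

$$\mathrm{KL}(\rho\|\pi)\le(S+1)\log2+\sum_br_b\log2+K\le3K. \tag{14}$$

Next,
$$\mathbb E_\rho\|a_{bl}\|^2\le\|\Delta_b\|_*/r_b+\kappa_bd_b\le2\sqrt{d_b/N},$$
and the same holds for $c_{bl}$. A centered Gaussian vector satisfies $\mathbb E\|a\|^4\le3(\mathbb E\|a\|^2)^2$. By Cauchy–Schwarz, $\mathbb E_\rho\|X_{bl}\|_F^2\le12d_b/N$. As the $X_{bl}$ are independent,

$$\mathbb E_\rho\|X-\Delta\|_F^2\le\mathbb E_\rho V\le12K/N. \tag{15}$$

**Variances at the observed entries.** Fix $t$. Under $\rho$ we can write $X_{bl}[t]=\sqrt{\omega_{bl}}\,\chi_{bl}\chi'_{bl}$, where $\omega_{bl}\ge0$ is deterministic and $\chi_{bl},\chi'_{bl}$ are jointly Gaussian standard normals. Let $\bar\omega_t=\sum_{b,l}\omega_{bl}$. A product of two such normals has variance at most $2$, so $\operatorname{Var}_\rho X[t]\le2\bar\omega_t$.

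A standard normal lies in $(-\frac12,\frac12)$ with probability less than $2/5$. Hence $(\chi_{bl}\chi_{bl}')^2\ge1/16$ with probability at least $1/5$, whatever the correlation. If $\bar\omega_t>0$, concavity of $\min\{\cdot,\Lambda_t\}$ gives

$$\mathbb E_\rho\min\{V_t,\Lambda_t\}\ge\sum_{b,l}\frac{\omega_{bl}}{\bar\omega_t}\,\mathbb E_\rho\min\big\{\bar\omega_t(\chi_{bl}\chi'_{bl})^2,\Lambda_t\big\}\ge\frac1{80}\min\{\bar\omega_t,\Lambda_t\}.$$

The resulting inequality is trivial if $\bar\omega_t=0$. Apply (12) to the exponent in $\zeta_2$, and use (14) and (15):

$$\sum_t\min\{\bar\omega_t,\Lambda_t\}\le80\,(36K+3K+\zeta)=3120K+80\zeta. \tag{16}$$

**Conclusion.** Entry by entry, $Q(\Delta)\le2Q(X)+2\|X-\Delta\|_F^2$. We use (15), then (12) with the exponent in $\zeta_1$, and finally Lemma 2(iii) with (16):

$$\begin{aligned}
\frac N{16}Q(\Delta)&\le\frac N8\,\mathbb E_\rho Q(X)+\frac32K\\
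&\le\sum_t\mathbb E_\rho\,\psi_t(X[t])+\frac92K+\zeta\\
&\le\sum_tg_t(\Delta[t])+3125K+81\zeta.
\end{aligned}$$

Since $\sum_tg_t(\Delta[t])=N\mathcal G(\Delta)$, Lemma 1 follows from (13). ∎

### B.3 Deriving the Oracle Inequality

Take $C_1=25000$, so that $\lambda\ge3125\,\tau/\sqrt N$. Let $Z$ be arbitrary, and put $\Delta=\hat Z-Z$ and $E=Z-Z^\star$. The squared loss in (7) at $\hat Z$, minus its value at $Z$, equals

$$\|\Delta\|_N^2-\frac2N\sum_t\xi_t\Delta[t]+\frac2N\sum_tE[t]\Delta[t]\ \ge\ \mathcal G(\Delta)-2\|E\|_N^2.$$

Since $\hat Z$ is optimal to within $\lambda^2$,

$$\mathcal G(\Delta)+\operatorname{dist}^2(\hat Z,\mathcal C)\le2\|E\|_N^2+\operatorname{dist}^2(Z,\mathcal C)+\lambda\big(\|Z\|_{\mathscr M}-\|\hat Z\|_{\mathscr M}\big)+\lambda^2\big(\operatorname{top}(Z)-\operatorname{top}(\hat Z)+1\big).$$

Combine this with Lemma 1 and $\operatorname{top}(\Delta)\le\operatorname{top}(Z)+\operatorname{top}(\hat Z)$. Writing $\Pi=\|\Delta\|_{\mathscr M}+\|Z\|_{\mathscr M}-\|\hat Z\|_{\mathscr M}$, we obtain

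$$\frac{Q(\Delta)}{16}+\operatorname{dist}^2(\hat Z,\mathcal C)\le2\|E\|_N^2+\operatorname{dist}^2(Z,\mathcal C)+\lambda\Pi+\lambda^2\big(2\operatorname{top}(Z)+1+\zeta\big). \tag{17}$$

**Removing the truncation.** Let $\alpha'=\alpha/\sqrt{mn}$. Every entry satisfies
$$|\Delta_{ij}|\le\min\{|\Delta_{ij}|,2\alpha'\}+(|\hat Z_{ij}|-\alpha')_++(|Z_{ij}|-\alpha')_+.$$
As $\tau\ge2\alpha$, it follows that

$$\|\Delta\|_F^2\le3\big\{Q(\Delta)+\operatorname{dist}^2(\hat Z,\mathcal C)+\operatorname{dist}^2(Z,\mathcal C)\big\}. \tag{18}$$

**Decomposability.** Let $\Delta_b''$ be $\Delta_b$ projected, on the left and on the right, onto the orthogonal complements of the column and row spaces of $Z_b$. Put $\Delta_b'=\Delta_b-\Delta_b''$. Then
$$\operatorname{rank}(\Delta'_b)\le2\operatorname{rank}(Z_b),\qquad\|\Delta_b'\|_F\le\|\Delta_b\|_F,\qquad\|Z_b+\Delta_b''\|_*=\|Z_b\|_*+\|\Delta_b''\|_*.$$
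By the triangle inequality, $\|\Delta_b\|_*+\|Z_b\|_*-\|Z_b+\Delta_b\|_*\le2\|\Delta_b'\|_*$. Cauchy–Schwarz and Theorem 1 now give

$$\Pi\le2\sum_b\sqrt{2d_b\operatorname{rank}(Z_b)}\,\|\Delta_b\|_F\le\sqrt{32\operatorname{bw}(Z)}\,\|\Delta\|_F. \tag{19}$$

**Combining the bounds.** We have $\operatorname{dist}(Z,\mathcal C)\le\|E\|_F$ because $Z^\star\in\mathcal C$. Theorem 1 gives $\operatorname{top}(Z)\le4\operatorname{bw}(Z)+1$. So (17)–(19) yield

$$\frac{\|\Delta\|_F^2}{48}\le2\|E\|_N^2+2\|E\|_F^2+\lambda\sqrt{32\operatorname{bw}(Z)}\,\|\Delta\|_F+\lambda^2\big(8\operatorname{bw}(Z)+3+\zeta\big).$$

The third term on the right is at most $\|\Delta\|_F^2/96+768\lambda^2\operatorname{bw}(Z)$. Therefore

$$\frac{\|\Delta\|_F^2}{96}\le2\|E\|_N^2+2\|E\|_F^2+\lambda^2\big(776\operatorname{bw}(Z)+3+\zeta\big).$$

Together with $\|\hat Z-Z^\star\|_F^2\le2\|\Delta\|_F^2+2\|E\|_F^2$, this proves (8) on the event $\{\zeta\le x\}$. Taking $Z=Z^\star$ gives (10). For (9), fix a deterministic $Z$, use $\mathbb E\|E\|_N^2=\|E\|_F^2$ and $\mathbb E\zeta\le2$, and take the infimum over $Z$. ∎

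## C Proof of Theorem 3

We need a standard bound on random sign matrices.

**Lemma 3.** *Let $\Theta$ have at most $d$ rows and columns, and independent entries, each of which is a uniform sign or identically zero. Then $\mathbb P(\|\Theta\|>10\sqrt d)\le e^{-8d}$.*

**Proof.** The two unit spheres have $\frac14$-nets of size at most $9^d$, and $\|\Theta\|\le2\max x^T\Theta y$ over these nets [8, Chapter 4]. By Hoeffding's inequality, $\mathbb P(x^T\Theta y>5\sqrt d)\le e^{-12.5d}$. Finally, $81^de^{-12.5d}\le e^{-8d}$. ∎

### C.1 A Hypercube of Smoothed Matrices

Assume $Z\ne0$, as otherwise there is nothing to prove. One of three groups contributes at least a third of $\mathcal F_\epsilon(Z)$: the corner block, the row blocks, or the column blocks. The argument for column blocks is the transpose of that for row blocks, so we treat the first two cases.

For the corner block, use only $s=0$, and let $I_0'=I_0$. For row blocks, use all $s\ge1$ such that $I_s$ meets $[m]$, and let $I_s'=I_{s-1}$. In both cases:

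- the sets $I_s'\subseteq[m]$ are disjoint;
- $2^s/4\le|I_s'|\le2^s$;
- $\max I_s'\le\min I_s$.

Keep the rows of $\tilde Z$ indexed by $I_s$, and set the others to zero. Let $\sum_l\nu_{sl}a_{sl}c_{sl}^T$ be the singular value decomposition of this matrix, with all $\nu_{sl}>0$. The block of scale $s$ under consideration is a submatrix of it, so its singular values are no larger than the $\nu_{sl}$. For $\kappa\in(0,1]$, put

$$\gamma_{sl}=\frac\kappa{10}\min\{\epsilon,\ 2^{-s/2}\nu_{sl}\},\qquad\Gamma=\sum_s\sum_{i\in I_s'}\sum_l\gamma_{sl}^2\ \ge\ \frac{\kappa^2\mathcal F_\epsilon(Z)}{1200}.$$

Let $\ell=\log(4mn)$. Take the largest $\kappa\le1$ for which $\Gamma\le\alpha^2/(12\mu\ell^2)$. Then

$$\Gamma\ge\min\Big\{\frac{\mathcal F_\epsilon(Z)}{1200},\ \frac{\alpha^2}{12\mu\ell^2}\Big\}. \tag{20}$$

There are at most $m$ unit vectors $c_{sl}$. Apply Hoeffding's inequality to a random diagonal sign matrix $O$, with a union bound over at most $mn$ coordinates. With probability at least $1/2$,

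$$\|U_hOc_{sl}\|_\infty^2\le2\ell\,\|U_h\|_\infty^2\quad\text{for all }s,l. \tag{21}$$

Fix such an $O$. The matrix $T_h=U_hOU_h^T$ is a smoother. For signs $\theta=(\theta_{sil})$, with $i\in I_s'$, define

$$T_\theta=U_w\Big(\sum_{s,i,l}\theta_{sil}\frac{\gamma_{sl}}{\nu_{sl}}\,e_ia_{sl}^T\Big)U_w^T,\qquad Z_\theta:=T_\theta ZT_h^T=\sum_{s,i,l}\theta_{sil}\,\gamma_{sl}\,u_i(U_hOc_{sl})^T.$$

The matrices $u_i(U_hOc_{sl})^T$ in the last sum are orthonormal.

### C.2 Most Vertices Are Admissible

Let $\theta$ be uniform. In the eigenbasis, $T_\theta$ is upper triangular, and its pieces for different $s$ occupy disjoint rows and disjoint columns. With $\Theta_s=(\theta_{sil})_{i,l}$, this gives
$$\|T_\theta\|\le\max_s\frac{\|\Theta_s\|}{10\cdot2^{s/2}}.$$
By Lemma 3, $Z_\theta\in\mathcal S(Z)$ except with probability at most $\sum_{s\ge0}e^{-8\cdot2^s}<10^{-3}$.

By (21), each entry of $\sqrt{mn}\,Z_\theta$ is a Rademacher sum whose squared coefficients add up to at most $2\mu\ell\Gamma$. Hence
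$$\mathbb P(Z_\theta\notin\mathcal C)\le2mn\exp\Big(-\frac{\alpha^2}{4\mu\ell\Gamma}\Big)\le2mn\,e^{-3\ell}\le\frac1{32}.$$
So $Z_\theta\in\mathcal S(Z)\cap\mathcal C$ with probability at least $19/20$.

### C.3 Bounding the Bayes Risk

Projecting an estimator onto the convex hull of the $Z_\theta$ does not increase its loss at any $Z_\theta$. After this projection, the loss is at most $4\Gamma$.

If two sign vectors differ only in coordinate $(s,i,l)$, the laws of the data have Kullback–Leibler divergence $2N\gamma_{sl}^2/\sigma^2\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Under the uniform prior, any guess of $\theta_{sil}$ is therefore wrong with probability at least $0.45$. An estimated coefficient of the wrong sign costs at least $\gamma_{sl}^2$, so the Bayes risk is at least $0.45\,\Gamma$.

The inadmissible $\theta$ contribute at most $4\Gamma/20$ to this risk. Some admissible $Z_\theta$ thus has risk at least $\Gamma/4$. The first claim follows from (20) and Corollary 1. For the claim without $\mathcal C$, take $\kappa=1$ and omit the bound on the entries. ∎

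## D Proof of Theorem 4

**Upper bound.** We use two classical facts [3, Chapters II and III].

- The Gel'fand–Naimark inequality: for square matrices $X,Y$ and indices $i_1<\dots<i_r$, we have $\prod_j\operatorname{sv}_{i_j}(XY)\le\prod_j\operatorname{sv}_j(X)\operatorname{sv}_{i_j}(Y)$.
- If nonincreasing nonnegative sequences satisfy $\prod_{j\le r}x_j\le\prod_{j\le r}y_j$ for all $r$, then $\sum_jx_j^q\le\sum_jy_j^q$ for all $q>0$.

Let $Z\in\mathcal Z_q(k,R)$ and $M=L_w^{1/2}ZL_h^{1/2}$. Take a singular value decomposition $L_w^{1/2}Z=\epsilon\sum_{l\le k}\rho_la_lc_l^T$ with $\rho_1\ge\dots\ge\rho_k\ge0$.

Apply the first fact with $X=(M^TM)^{1/2}$ and $Y=L_h^{-1/2}$. It shows that the product of any $r$ of the numbers $\epsilon\rho_l\sqrt{s_l^h}$ is at most $\prod_{j\le r}\operatorname{sv}_j(M)$. The second fact then gives

$$\sum_{l\le k}(\rho_l^2s_l^h)^{q/2}\le(R/\epsilon)^q. \tag{22}$$

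Let $p_l$ be the largest $p\in\{0,\dots,m\}$ with $p\,s_p^w\le\rho_l^2$. By (22), the sequence $(p_l)$ is feasible in (11), so $\sum_lp_l\le D_w$.

Write $Z=\sum_lw_lc_l^T$ with $w_l=\epsilon\rho_lL_w^{-1/2}a_l$. Let $w_l'$ be the projection of $w_l$ onto $\operatorname{span}(u_1,\dots,u_{p_l})$. There are three cases.

- If $p_l=m$, then $w_l'=w_l$.
- If $1\le p_l<m$, then $\|w_l-w_l'\|^2\le\epsilon^2\rho_l^2/s^w_{p_l+1}<\epsilon^2(p_l+1)\le2\epsilon^2p_l$.
- If $p_l=0$, then $\theta_l:=(\rho_l^2/s_1^w)^{q/2}<1$ and $\|w_l\|^2\le\epsilon^2\theta_l^{2/q}\le\epsilon^2\theta_l$.

Set $\theta_l=0$ in the first two cases, and let $J=\lfloor\sum_l\theta_l\rfloor$. Since $\theta_l\in[0,1]$ and $s_l^h$ is nondecreasing, (22) gives
$$\sum_{l\le J}(s_1^ws_l^h)^{q/2}\le\sum_{l\le k}\theta_l\,(s_1^ws_l^h)^{q/2}\le(R/\epsilon)^q.$$
So the sequence of $J$ ones followed by zeros is feasible in (11). Hence $\sum_l\theta_l\le J+1\le D_w+1$.

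Let $P$ be the projector onto the span of the $w_l'$. As the $c_l$ are orthonormal,
$$\|(I-P)Z\|_F^2\le\sum_l\|w_l-w_l'\|^2\le\epsilon^2(3D_w+1).$$
The same construction for $Z^T$ gives a projector $P'$ with $\|Z(I-P')\|_F^2\le\epsilon^2(3D_h+1)$. The matrix $PZP'$ has total bandwidth at most $D$, and $\|Z-PZP'\|_F^2\le\epsilon^2(3D+2)$. Therefore $\mathcal E_\epsilon(Z)\le\epsilon^2(4D+2)$.

**Lower bound.** The class and $\mathcal E_\epsilon$ are symmetric under transposition with the graphs exchanged, so assume $D_w\ge D/2$. Let $(p_l)$ attain (11). Set $\tilde Z_{il}=\pm\epsilon$ for $l\le k$ and $i\le p_l$, and set the other entries to zero. Then $\operatorname{rank}(Z)\le k$.

Column $l$ of the Fourier transform $\tilde M$ of $L_w^{1/2}ZL_h^{1/2}$ has squared norm at most $\epsilon^2p_ls^w_{p_l}s^h_l$. Since $x\mapsto x^{q/2}$ is concave,
$$\operatorname{tr}\big[(\tilde M^T\tilde M)^{q/2}\big]\le\sum_l\big[(\tilde M^T\tilde M)_{ll}\big]^{q/2}\le R^q.$$
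Thus $Z\in\mathcal Z_q(k,R)$ for every choice of signs.

By Lemma 3, the signs in each block can be chosen so that $\|Z_b\|\le10\epsilon\sqrt{d_b}$. Then $\mathcal F_\epsilon(Z)\ge\|Z\|_F^2/100=\epsilon^2D_w/100$. Corollary 1 gives $\mathcal E_\epsilon(Z)\ge\epsilon^2D/800$. ∎

## E Proof of Proposition 1

In both parts the noise is Gaussian and $L_w=L_h=L$.

**(a)** Take the hypercube on $m=2^g$ vertices with its Walsh eigenbasis. Let $L=I+\mathbf{Lap}/(2g)$, whose eigenvalues lie in $[1,2]$. For $Z^\star=\pm e_1e_1^T$, every Fourier coefficient of $L^{1/2}Z^\star L^{1/2}$ has magnitude in $[1/m,2/m]$. So $\alpha_g\le2$.

With $\sigma=1$ and $N=\lceil m^{3/2}\rceil$, the bound (2) tends to zero. With probability at least $1-N/m^2$, entry $(1,1)$ is never sampled, and on that event the data have the same law for both signs. The two targets are at distance $2$, which proves (a).

**(b)** Let $m$ be even. Take the perfect matching with edges $\{2a-1,2a\}$ of weight $(m-1)/2$, and let $L=I+\mathbf{Lap}$. The eigenvectors $(e_{2a-1}\pm e_{2a})/\sqrt2$ have eigenvalues $1$ and $m$. Let $P$ be the projector onto the eigenspace of $1$.

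Put $u_i=(-1)^i/\sqrt m$ for the coordinates of a vector $u$, and let $Z^\star=uu^T$. Then $Lu=mu$, $m\|Z^\star\|_\infty=1$ and $\alpha_g=2$. Choose $N=m^4$ and $\sigma=m$, as the model (6) of sampling with replacement allows. The bound (2) is $O(\log m/m)$, and (9) gives (7) a risk of $O(1/m)$.

The estimator of [18] minimizes the squared loss plus a multiple of $\|Z\|_{\mathscr A}$, subject to $\alpha_g(Z)\beta_g(Z)\le\bar c_0\sqrt{N/\log(2m)}$. Here $\bar c_0$ is a constant, and $\beta_g\le\sqrt m$ is a ratio of nuclear to Frobenius norm. Since $\alpha_g(Z)\le m$, the constraint is vacuous for large $m$.

Scale the loss as in (7). Let $\bar Z$ be a minimizer for a parameter $\lambda\ge0$, and put $\Delta=\bar Z-Z^\star$. Let $N_{ij}$ be the number of times entry $(i,j)$ is sampled, and let $\omega_{ij}=m^2N_{ij}/N$. The gradient of the loss at $\bar Z$ is $-2G$, where
$$G_{ij}=\Xi_{ij}-\omega_{ij}\Delta_{ij},\qquad\Xi_{ij}=\frac{m\sigma}N\sum_{t:\,(i(t),j(t))=(i,j)}\eta_t.$$
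The optimality conditions are

$$\|L^{-1/2}GL^{-1/2}\|\le\lambda/2,\qquad\langle G,\bar Z\rangle=(\lambda/2)\,\|\bar Z\|_{\mathscr A}. \tag{23}$$

By a Chernoff bound, $\max_{ij}\omega_{ij}\le2$ with probability $1-o(1)$. Given the indices, the $\Xi_{ij}$ are independent $\mathcal N(0,\omega_{ij}/m^2)$. So $\|\Xi\|_F^2$ and $\|P\Xi P\|_F^2$ have conditional means $1$ and $1/4$, and on that event their conditional variances are $O(m^{-2})$. With probability $1-o(1)$, therefore,
$$\max_{ij}\omega_{ij}\le2,\qquad\|\Xi\|_F\le1.1,\qquad\|P\Xi P\|_F\ge0.4.$$

This event does not depend on $\lambda$. Suppose that it holds and that $\|\Delta\|_F\le0.1$. Then
$$\|\bar Z\|_{\mathscr A}\ge m\,u^T\bar Zu\ge0.9m,\qquad\langle G,\bar Z\rangle\le1.3\cdot1.1.$$
The second condition in (23) gives $\lambda/2\le2/m$. The first then gives $\|PGP\|_F\le\sqrt m\,\lambda/2\le2/\sqrt m$. But $\|PGP\|_F\ge0.4-0.2$, which is a contradiction for $m>100$. ∎
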